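# The Local Redistribution-of-Mass Quantile Process Has a First-Order Bias for Every Uniformly Consistent Pilot: A One-Sided Bahadur Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redistribution-of-mass estimators of censored regression quantiles take their weights from a pilot estimate of the conditional distribution. We ask whether some pilot, used at all quantile levels and locations, gives the local polynomial estimator the uniform Bahadur representation needed in semiparametric applications. We assume regular densities, a bandwidth $\delta$ of at most the optimal order, and a range of levels with censoring inside it and none below it. The answer is then negative. Simultaneously for all pilots within a small fixed distance of the truth, a weighted average of the *signed* error is negative. Its exact order is $(n\delta^p)^{-1/2}$ plus a weighted mean absolute error of the pilot, which is also the order of the integrated *absolute* error. If the survival and censoring times are positive and have positive densities at zero, a lower bound of order $(n\delta^p)^{-1/2}$ holds for every pilot without restriction. In particular, a published uniform representation cannot hold as stated. We also prove a finite-sample inequality, with no smoothness assumption: up to a complexity term, a redistribution-of-mass quantile process is no more accurate than its pilot.

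*Key words and phrases.* Bahadur representation; censored quantile regression; local polynomial smoothing; marginal integration; redistribution of mass; self-consistency.

# 1 Introduction

Consider a possibly transformed survival time $T$, a $p$-dimensional covariate $X$, and a censoring time $C$ that is independent of $T$ given $X$. The data are independent copies of
$$\xi=(Y,X,d),\qquad Y=\min(T,C),\qquad d=1(T\le C).$$
Write $F(\cdot|x)$ and $G(\cdot|x)$ for the conditional distribution functions of $T$ and $C$. The target is $Q_\tau(x)=\inf\{t:F(t|x)\ge\tau\}$.

Two weighting schemes are in common use. Inverse censoring weights keep only the uncensored observations (Bang and Tsiatis, 2002; Kong, Linton and Xia, 2013). Redistribution-of-mass (RDW) weights, which go back to Efron (1967), move part of the mass of each censored observation to the far right. The fraction moved depends on $F(Y|X)$. Portnoy (2003) obtained it recursively from a linear model. Wang and Wang (2009) replaced the recursion by a pilot estimate of $F$, the local Kaplan–Meier estimator of Beran (1981). Their weights have since been combined with trees (Wey, Wang and Rudser, 2014), forests (Zhu, Sun and Wei, 2022) and local polynomials (Kong and Xia, 2017).

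A local estimator with bandwidth $\delta$ has stochastic error of order $(n\delta^p)^{-1/2}$. A uniform Bahadur representation writes that error as a centred sum plus a smaller remainder, so that most of it cancels on averaging over $x$. This is how local fits yield root-$n$ estimators and escape the curse of dimensionality in structured models. Chaudhuri (1991), Kong, Linton and Xia (2010) and Guerre and Sabbah (2012) developed the theory for complete data. Kong and Xia (2017) stated such a representation for the RDW estimator with a kernel pilot, uniformly in $x$ and $\tau$, and proposed using it in these applications. De Backer, El Ghouch and Van Keilegom (2019) questioned informally whether a local pilot should be used to construct another local estimator.

We ask whether *any* pilot makes the cancellation work. Under the conditions of Section 3, and simultaneously for all pilots within a small fixed distance of $F$, we prove that
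$$\text{average downward error}\ \asymp\ \text{average absolute error}\ \asymp\ (n\delta^p)^{-1/2}+\text{pilot error}.\tag{1}$$
The averages run over $x$ and over a range of levels with censoring inside it and none below it. The signed error is that of the fitted quantile for local constant and local linear fits, and that of the kernel average of the fitted polynomial for higher degrees. The result has the following features.

- The pilot is an arbitrary vector of $n$ numbers. It may depend on the data and on the true distribution. Undersmoothing, bias correction, cross-fitting and exact knowledge of $F$ are all covered.
- When $T$ and $C$ are positive with positive densities at zero, the lower bound of order $(n\delta^p)^{-1/2}$ needs no closeness condition on the pilot.
- No linear representation of the usual kind exists, and marginal integration of local linear fits retains the $p$-dimensional rate.

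Two facts lie behind (1). First, whenever the pilot and a local fit disagree about the level at which an observation was censored, the fit is pushed down in a suitable average over levels, *whichever way they disagree*. Second, each observation belongs to many overlapping windows, whose fits differ by order $(n\delta^p)^{-1/2}$. One pilot value cannot agree with all of them.

Linearizing a censored quantile process through a Volterra equation is due to Peng and Huang (2008); see also Portnoy and Lin (2010) and Peng (2012). Khan and Powell (2001) traced a finite-sample bias of Powell's fixed-censoring estimator to an asymmetry in its criterion. To our knowledge, the sign property and the resulting bounds over all pilots are new.

Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 contains the main results. Section 5 treats marginal integration and general second-stage models. All proofs are in the Appendix.

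# 2 The estimation method

Put $U_i=F(Y_i|X_i)$. A *pilot* is a vector $a=(a_1,\dots,a_n)\in[0,1]^n$, usually $a_i=\hat F(Y_i|X_i)$. The same vector is used for all $\tau$ and $x$, as in Kong and Xia (2017). Define
$$v_\tau(u)=\frac{\tau-u}{1-u}\,1(u\le\tau),\qquad w_\tau(u)=v_\tau(u)+1(u>\tau).$$
The RDW weight of observation $i$ at level $\tau$ is $w_i=d_i+(1-d_i)w_\tau(a_i)\in[0,1]$.

Let $\mu(z)$ be the vector of monomials of degree at most $k$ in $z\in\mathbb R^p$, with the constant first. For a kernel $K$, set
$$\mu_x(X)=\mu\Big(\frac{X-x}{\delta}\Big),\qquad K_x(X)=\frac{1}{\delta^pf_X(x)}K\Big(\frac{X-x}{\delta}\Big).$$
Here $f_X$ is the density of $X$; this normalization has no effect on the estimator. Write $P_n$ for the sample average and $P$ for expectation over a new observation. The estimator $\hat\beta_\tau(x)$ minimizes
$$P_n\Big[K_x\big\{w\rho_\tau(Y-\mu_x^\top\beta)+(1-w)\rho_\tau(Y^{+\infty}-\mu_x^\top\beta)\big\}\Big],\tag{2}$$
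where $\rho_\tau(y)=y\{\tau-1(y<0)\}$ and $Y^{+\infty}$ is a large finite number. The results hold for every choice of minimizers that is measurable in $(\tau,x)$.

Let $\Sigma=\int K\mu\mu^\top$ and $\gamma=\int K\mu$. We centre the estimator at
$$\beta_\tau(x)=\Sigma^{-1}\int K(z)\mu(z)Q_\tau(x+\delta z)\,dz,$$
which absorbs the ordinary smoothing bias. Put
$$\hat Q_\tau(x)=\gamma^\top\hat\beta_\tau(x),\qquad \bar Q_\tau(x)=\gamma^\top\beta_\tau(x)=\int K(z)Q_\tau(x+\delta z)\,dz .$$
For $k\le1$ and symmetric $K$, $\hat Q_\tau(x)$ is the usual fitted quantile at $x$.

# 3 Notation and assumptions

Fix levels $0\le\tau_0<\tau_2<\tau_3<1$ and a closed cube $\mathcal D_0$ in the interior of $\mathcal D=[0,1]^p$. We study the range $(\tau_0,\tau_1]$ for a fixed $\tau_1\in(\tau_0,\tau_2]$. Unless other limits are shown, integrals in $\tau$ are over this range and integrals in $x$ are over $\mathcal D_0$. Put
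$$s_n=(n\delta^p)^{-1/2}.$$

**[A1]** $X$ takes values in $\mathcal D$, where $f_X$ is Lipschitz and bounded away from zero. $K$ is a symmetric Lipschitz probability density on $\mathbb R^p$ that vanishes outside $[-1,1]^p$.

**[A2]** $T$ and $C$ have bounded conditional densities $f$ and $g$. One of the following holds:

(a) $\tau_0=0$ and $T,C>0$, in which case we set $Q_0=0$;

(b) $\tau_0>0$ and $G(Q_{\tau_0}(x)|x)=0$ for all $x$.

On $\{(t,x):Q_{\tau_0/2}(x)\le t\le Q_{\tau_3}(x)\}$, the functions $F,G,f,g$ are Lipschitz, and $f$ and $1-G$ are bounded away from zero.

**[A3]** For some $\sigma\in[1,k+1]$, the functions $Q_\tau$, $\tau_0\le\tau\le\tau_2$, lie in a common Hölder ball of order $\sigma$.

**[A4]** $n\delta^p/(\log n)^3\to\infty$ and $\delta^\sigma=O(s_n)$. With probability tending to one, $Y^{+\infty}>\sup_xQ_{\tau_3}(x)$.

Case (a) is the ordinary survival setting with a positive hazard at time zero. Case (b) allows an unbounded left tail; a condition of this type is used to start the recursion of Portnoy (2003). Assumption [A4] allows the mean-square optimal bandwidth as well as undersmoothing.

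Call a pilot *$\varepsilon$-admissible* if
$$|a_i\wedge\tau_1-U_i\wedge\tau_1|\le\varepsilon$$
for every censored observation with $U_i\le\tau_3$ and $X_i\in\mathcal D_0+[-\delta,\delta]^p$. A uniformly consistent pilot is $\varepsilon$-admissible with probability tending to one. If $\tau_1\le\varepsilon$, every pilot is $\varepsilon$-admissible.

The error of the pilot is measured by
$$\ell(a,u)=1(u\le\tau_1)\big\{(a\wedge\tau_1-u)_++(\tau_1-u)(u-a)_+\big\},$$
$$\mathcal E_x=P_n[K_x(1-d)\ell(a,U)],\qquad \mathcal E(a)=\int\mathcal E_x\,dx .$$
For $u\le\tau_1$ we have $(\tau_1-u)|a-u|\le\ell(a,u)\le|a-u|$. Thus $\mathcal E(a)$ is a weighted mean absolute error over the censored observations.

Finally, let $\bar G_x(u)=1-G(Q_u(x)|x)$ and $W(u)=d\,1(U\le u)+\log(1-U\wedge u)$. Given $X$, the process $W$ is the counting process martingale of a censored uniform variable. Define
$$\varphi_\tau(\xi;x)=(1-\tau)\int_0^\tau\frac{dW(u)}{(1-u)\bar G_x(u)},\qquad \zeta_\tau(x)=-\frac{\Sigma^{-1}P_n[K_x\mu_x\varphi_\tau(\xi;x)]}{f(Q_\tau(x)|x)} .$$
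The function $\varphi_\tau$ is the Kaplan–Meier influence function on the quantile scale. The statistic $\zeta_\tau(x)$ has mean zero and does not involve the pilot.

# 4 Convergence rate and one-sided representation

Define the remainder $R_\tau(x)$ by
$$\hat\beta_\tau(x)-\beta_\tau(x)=\zeta_\tau(x)+R_\tau(x).$$
The first theorem shows that this remainder cannot cancel on averaging: one fixed signed integral of it controls its whole $L^1$ norm.

**Theorem 1.** *Under [A1]–[A4] there are constants $\varepsilon,\lambda,c>0$, not depending on $\tau_1$, with the following property. With probability tending to one, for all $x\in\mathcal D_0$ and all $\varepsilon$-admissible pilots,*
$$-\int e^{-\lambda\tau}\gamma^\top R_\tau(x)\,d\tau\ \ge\ c\int|R_\tau(x)|\,d\tau-o(s_n).$$
*The term $o(s_n)$ is nonrandom and depends on neither $x$ nor the pilot.*

The main result shows that no admissible pilot makes the remainder small.

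**Theorem 2.** *Assume [A1]–[A4], and take $\varepsilon$ and $\lambda$ from Theorem 1. Suppose that $g(Q_\tau(x)|x)>0$ for some $\tau\in(\tau_0,\tau_1)$ and $x\in\mathcal D_0$. There are constants $c_1,c_2>0$ such that, with probability tending to one, for all $\varepsilon$-admissible pilots $a$, each of*
$$\iint e^{-\lambda\tau}\{\bar Q_\tau(x)-\hat Q_\tau(x)\}\,d\tau\,dx,\qquad \iint|\hat\beta_\tau(x)-\beta_\tau(x)|\,d\tau\,dx,\qquad \iint|R_\tau(x)|\,d\tau\,dx$$
*lies between $c_1\{s_n+\mathcal E(a)\}$ and $c_2\{s_n+\mathcal E(a)\}$.*

Because $\varepsilon$ does not depend on $\tau_1$, case (a) gives a lower bound with no restriction on the pilot.

**Corollary 1.** *Assume [A1]–[A4] with case (a), and let $g(0|x)>0$ for some $x\in\mathcal D_0$. There is $c>0$ such that, with probability tending to one,*
$$\inf_{a\in[0,1]^n}\ \int_0^{\tau_1}\Big[\int\{\bar Q_\tau(x)-\hat Q_\tau(x)\}\,dx\Big]_+d\tau\ \ge\ c\,s_n .$$

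Say that the estimator has a *linear representation* if there are nonrandom functions $H_{n,\tau,x}(\xi)$ such that
$$\sup_{\tau,\xi}\int|H_{n,\tau,x}(\xi)|\,dx=O(1),\qquad \iint|PH_{n,\tau,x}|\,d\tau\,dx=o(s_n),$$
$$\iint|\hat\beta_\tau(x)-\beta_\tau(x)-P_nH_{n,\tau,x}|\,d\tau\,dx=o_p(s_n).$$
The first condition holds for kernel-weighted bounded scores and for convolutions of them. The last is weaker than a uniform bound on the remainder.

**Corollary 2.** *Under the conditions of Theorem 2, no linear representation exists for any pilot that is $\varepsilon$-admissible with probability tending to one. Under those of Corollary 1, none exists for any pilot.*

**Remark 1.** Theorem 1 of Kong and Xia (2017) therefore cannot hold as stated. Let $X$, $T$ and $C$ be independent, with $X$ uniform and $T$ exponential. Let $C$ have a Lipschitz density that is zero up to $Q_{\tau^*}$ and positive beyond it, where $\tau^*$ is their lowest level. Take $\tau_0=\tau^*$ and $\tau_1=\tau_2=1/2$. Use their pilot with local constant weights, which is uniformly consistent, and bandwidths that are powers of $n$ satisfying their conditions and [A4]. Both sums in their equation (17) then have mean zero and are of the kernel-weighted type just described. Their remainder is $o_p(s_n)$ once the kernel used to smooth in time is smooth enough. This would be a linear representation, contrary to Corollary 2.

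**Remark 2.** The difficulty is already visible with the true weights. The map
$$b\mapsto E\big[\{d+(1-d)w_\tau(U)\}1(Y\le b)\,\big|\,X=x\big]$$
has left derivative $f(1-G)$ and right derivative $f(1-G)+(1-\tau)g$ at $b=Q_\tau(x)$. This kink alone does not imply Theorem 2, since a data-dependent pilot can neutralize it. For example, with constant fits on disjoint cells and each cell's Kaplan–Meier estimator as pilot, self-consistency returns the Kaplan–Meier quantiles. The overlap of kernel windows is what prevents this.

**Remark 3.** The results concern one pilot used throughout a range of levels. They make no claim about weights tuned separately for each $\tau$ or each $x$. They also use the lower end of the range in an essential way: errors of the pilot at observations censored below the range could move the fit in either direction.

# 5 Applications to semiparametric models

Marginal integration (Linton and Nielsen, 1995) is a standard use of uniform representations. Split $x=(x',x'')$ and $\mathcal D_0=\mathcal D'\times\mathcal D''$, and put
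$$m_\tau(x')=\int_{\mathcal D''}Q_\tau(x',x'')\,dx'',\qquad \hat m_\tau(x')=\int_{\mathcal D''}\hat Q_\tau(x',x'')\,dx''.$$
We allow $x'$ to be empty, which gives the fully averaged quantile curve.

**Corollary 3.** *Let $k\le1$ and $\delta^\sigma=o(s_n)$. In either setting of Corollary 2 there is $c>0$ such that, with probability tending to one,*
$$\int\!\!\int_{\mathcal D'}|\hat m_\tau(x')-m_\tau(x')|\,dx'\,d\tau\ \ge\ c\,(n\delta^p)^{-1/2}.$$

For instance, take a local linear fit with $p=\sigma=2$ and $\delta\asymp n^{-1/5}$, and integrate out one coordinate. The linear term and the smoothing bias are both $O_p(n^{-2/5})$, but the error of $\hat m$ is at least of order $n^{-3/10}$. We make no corresponding claim for functionals with weights of both signs, such as average derivatives.

The dependence on the pilot error is not special to local polynomials. Let $\psi(X)\ge0$ be a fixed weight with $P\psi^2<\infty$. Let $\mathcal Q$ be a class of functions closed under addition of constants, for which the sets $\{(y,x):y\ge q(x)\}$, $q\in\mathcal Q$, form a suitably measurable class of VC dimension $V$. Let $\hat q_\tau$ minimize (2) over $\mathcal Q$, with $\psi$ in place of $K_x$ and $q(X)$ in place of $\mu_x^\top\beta$.

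**Theorem 3.** *Assume only that $F(\cdot|x)$ is continuous and that $T$ and $C$ are independent given $X$. Let $\tau_1\in(0,1)$. There is a random variable $Z_n\ge0$, not depending on the pilot, such that for every $a\in[0,1]^n$,*
$$\int_0^{\tau_1}P\big[\psi\,1\{\hat q_\tau(X)\le Y\le Q_\tau(X)\}\big]\,d\tau\ \ge\ \tfrac12P_n[\psi(1-d)\ell(a,U)]-Z_n .$$
*Moreover, $EZ_n\le M(VP\psi^2/n)^{1/2}$ for a universal constant $M$.*

If $Y$ has a bounded conditional density, the left side is at most a constant times $\int_0^{\tau_1}P[\psi(Q_\tau-\hat q_\tau)_+]\,d\tau$. Hence, in a linear model of fixed dimension, the integrated error of the RDW process can be $O_p(n^{-1/2})$ only if the mean loss of its pilot is already $O_p(n^{-1/2})$. This applies equally to pilots built from kernels, trees, forests or neural networks.

# Appendix: Proofs

## A.1 Preliminaries

Put $r_n=s_n(\log n)^{1/2}$ and $e_n=\delta+r_n^{1/2}$. By [A4],
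$$e_n\to0,\qquad e_nr_n=o(s_n),\qquad r_n^2=o(s_n).$$
The constants $c$, $M$ and those implicit in $\lesssim$ do not depend on $n$, $x$, $\tau$, $\varepsilon$ or the pilot. Before Section A.4 they do not depend on $\tau_1$ either. We take $n$ large enough that $e_n\le\varepsilon$, and usually suppress $x$. Define
$$J_\tau=1(U\le\tau),\qquad \eta_\tau=dJ_\tau+(1-d)v_\tau(U)-\tau,\qquad S_\tau=P_n[K_x\mu_x\eta_\tau].$$
Checking the cases $U>\tau$, $\{U\le\tau,d=1\}$ and $\{U\le\tau,d=0\}$ gives
$$\eta_\tau=(1-\tau)\int_0^\tau\frac{dW(u)}{1-u}.$$
In particular $E(\eta_\tau|X)=0$.

The uncensored and censored observations have conditional subdensities $h_1=f(1-G)$ and $h_0=g(1-F)$. Let $A_\tau$ and $B_\tau$ be their respective values at $(Q_\tau(x),x)$. Define
$$(\mathcal Vy)_\tau=(1-\tau)\int_0^\tau\frac{y_u}{(1-u)^2}\,du,\qquad \mathcal Ly=Ay+\mathcal V(By),$$
where functions given on $(\tau_0,\tau_1]$ are extended by zero. Direct integration gives
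$$v_\tau(a)=\big(\mathcal V\,1(a\le\cdot)\big)_\tau.\tag{A.1}$$

**Lemma 1.** *The inverse of $\mathcal L$ is uniformly bounded on $L^1(\tau_0,\tau_1)$ and on bounded functions, and $\mathcal L(\Sigma\zeta)=-S$. For a sufficiently large constant $\lambda$, the solution of the adjoint equation $\mathcal L^*\omega=e^{-\lambda\tau}$ satisfies*
$$c\le\omega\le M,\qquad \omega-\mathcal V^*\omega\ge c.$$

*Proof.* The function $A$ is bounded above and away from zero, and $B$ is bounded. Gronwall's inequality therefore bounds $\mathcal L^{-1}$.

Write $f_u=f(Q_u(x)|x)$. We have $A_u/f_u=\bar G_x(u)$ and $B_u/f_u=-(1-u)\bar G_x'(u)$, while $\bar G_x=1$ on $[0,\tau_0]$. By Fubini's theorem,
$$\big(\mathcal V(B\varphi/f)\big)_\tau=(1-\tau)\int_0^\tau\frac{\bar G_x(u)-\bar G_x(\tau)}{(1-u)\bar G_x(u)}\,dW(u)=\eta_\tau-\bar G_x(\tau)\varphi_\tau .$$
Thus $\mathcal L(\varphi/f)=\eta$, which gives $\mathcal L(\Sigma\zeta)=-S$.

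The adjoint of $\mathcal V$ is $(\mathcal V^*\omega)_u=(1-u)^{-2}\int_u^{\tau_1}(1-\tau)\omega_\tau\,d\tau$. In the norm $\sup_\tau e^{\lambda\tau}|\omega_\tau|$, it has operator norm at most $M/\lambda$. For large $\lambda$, the equation $A\omega+B\mathcal V^*\omega=e^{-\lambda\tau}$ is therefore solved by contraction. Both $\omega$ and $\omega-\mathcal V^*\omega$ equal $e^{-\lambda\tau}\{A_\tau^{-1}+O(1/\lambda)\}$. ∎

Let $b_\theta(X)=\mu_x(X)^\top\{\beta_\tau(x)+\theta\}$. By [A3], the difference $b_0-Q_\tau$ is $O(\delta^\sigma)=O(s_n)$ on the window $x+[-\delta,\delta]^p$. By the definition of $\beta_\tau(x)$, it is orthogonal to $\mu$ under the weight $K$. Set
$$\nu(\theta)=\int K(z)\mu(z)\{-b_\theta(x+\delta z)\}_+\,dz$$
in case (a), and $\nu(\theta)=0$ in case (b).

Fix $\varepsilon_0>0$ so small that, for $|\theta|\le\varepsilon_0$, $\tau\le\tau_2$ and large $n$, we have $b_\theta\le Q_{\tau_3}$ on the window. We also require $\mu_x^\top\theta\le Q_{\tau_3}$ there in case (a), and $b_\theta\ge Q_{\tau_0/2}$ there in case (b).

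**Lemma 2.** *The following hold on an event that does not involve the pilot and has probability tending to one, uniformly in $x\in\mathcal D_0$, $\tau\in(\tau_0,\tau_2]$ and $|\theta|,|\theta'|\le\varepsilon_0$.*

(i) $P_n[K_x\mu_x]=\gamma+o(1)$ *and* $|S_\tau|+|\zeta_\tau|\lesssim r_n$.

(ii) *For all intervals $\mathcal J\subset[0,\tau_3]$,*
$$P_n[K_x1(U\in\mathcal J)]\lesssim|\mathcal J|+r_n^2,\qquad P_n[K_x|1(Y\le b_\theta)-1(Y\le b_{\theta'})|]\lesssim|\theta-\theta'|+r_n^2 .$$

(iii) *We have*
$$P_n[K_x\mu_x\,d\{1(Y\le b_\theta)-J_\tau\}]=A_\tau\{\Sigma\theta+\nu(\theta)\}+O\{(|\theta|+e_n)(|\theta|+r_n)\}.$$
*The same holds with $1-d$ and $B_\tau$ in place of $d$ and $A_\tau$.*

(iv) *In case (a), if $|\theta|\ge s_n$, then*
$$P_n[K_x\,d(\mu_x^\top\theta-Y)_+]\ge c\int K(\mu^\top\theta)_+^2-o(|\theta|^2).$$

*Proof.* Suppose a uniformly bounded class of functions $q$ is covered by $n^M$ brackets of $L^1(P)$ size $1/n$. Apply Bernstein's inequality to each bracket endpoint and take a union bound. With probability tending to one, simultaneously for all $q$,
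$$\delta^{-p}|(P_n-P)q|\lesssim r_n(\delta^{-p}Pq^2)^{1/2}+r_n^2.\tag{A.2}$$
Every class to which we apply (A.2) has a bounded finite-dimensional parameter. Its members are built from factors that are Lipschitz in the parameter, with constants polynomial in $n$, and from indicators of $\{Y\le\text{polynomial}\}$ and of $\{U\le u\}$ with $u\le\tau_3$. The conditional density of $Y$ is bounded, as is that of $U$ on $[0,\tau_3]$. Pointwise infima and suprema over the cells of a polynomially fine parameter grid therefore supply the brackets.

Part (ii) and the statements about $P_n[K_x\mu_x]$ and $S$ follow at once. Lemma 1 then gives the bound on $\zeta$.

For (iii), the conditional mean given $X$ of $1(d=j)\{1(Y\le b_\theta)-J_\tau\}$ is $\int_{Q_\tau(X)}^{b_\theta}h_j(t|X)\,dt$. In case (a) the upper limit can be replaced by $b_\theta+(-b_\theta)_+$. Replace $h_j$ by its value at $(Q_\tau(x),x)$ and $f_X(X)$ by $f_X(x)$, and use the orthogonality noted above. This gives the main term, with error $O\{(|\theta|+r_n)(|\theta|+r_n+\delta)\}$. By (A.2), the empirical error is
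$$\lesssim r_n(|\theta|+r_n)^{1/2}\le r_n^{1/2}(|\theta|+r_n).$$

For (iv), the population inequality holds because $h_1\ge c$ near zero. Apply (A.2) to $\delta^pK_x\,d(\mu_x^\top\theta-Y)_+/|\theta|$. The resulting error is $\lesssim|\theta|(r_n|\theta|^{1/2}+r_n^2)=o(|\theta|^2)$. ∎

We work on this event, intersected with the event in [A4]. Until Section A.4 the arguments are deterministic, which is why they hold for all pilots at once.

## A.2 A preliminary bound

Put $\theta_\tau=\hat\beta_\tau(x)-\beta_\tau(x)$ and
$$D_\tau=P_n[K_x(1-d)J_\tau|w_\tau(a)-v_\tau(U)|].$$
The function $v_\tau$ is uniformly Lipschitz, and $v_\tau(a)=v_\tau(a\wedge\tau_1)$. For $U\le\tau$ it follows that
$$|w_\tau(a)-v_\tau(U)|\le1(U\le\tau<a)+M|a\wedge\tau_1-U|.$$
Using Lemma 2(ii) for the first bound and integrating for the second, we obtain for admissible pilots
$$D_\tau\lesssim\varepsilon,\qquad \int D_\tau\,d\tau\lesssim\mathcal E_x.\tag{A.3}$$

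**Lemma 3.** *If $\varepsilon$ is small enough, every $\varepsilon$-admissible pilot satisfies*
$$|\theta_\tau|\lesssim D_\tau+|S_\tau|+s_n\lesssim\varepsilon.$$

*Proof.* Up to a constant, (2) is the convex function
$$L(\beta)=P_n\big[K_x\{w(\mu_x^\top\beta-Y)_++(1-w)(\mu_x^\top\beta-Y^{+\infty})_+-\tau\mu_x^\top\beta\}\big].$$
For $|\theta|\le\varepsilon_0$, a subgradient at $\beta_\tau(x)+\theta$ is
$$\begin{aligned}\Psi(\theta)&=P_n[K_x\mu_x\{w1(Y\le b_\theta)-\tau\}]\\&=S_\tau+O(D_\tau)+P_n[K_x\mu_xw\{1(Y\le b_\theta)-J_\tau\}].\end{aligned}$$

Let $|\theta|=t=M_0(D_\tau+|S_\tau|+s_n)$, with $M_0\ge1$. Replacing $J_\tau$ by $1(Y\le b_0)$, or conversely, costs $O(s_n)$ by Lemma 2(ii). Also $w\ge d$, and $\theta^\top\mu_x\{1(Y\le b_\theta)-1(Y\le b_0)\}\ge0$. If $\nu(\theta)=0$, Lemma 2(iii) therefore gives
$$\theta^\top\Psi(\theta)/t\ge ct-M(D_\tau+|S_\tau|+s_n)-M(t+e_n)(t+r_n).$$
Choose $M_0$ large and then $\varepsilon$ small. For large $n$ the right side is positive, so convexity places all minimizers in $|\theta|\le t$. This settles case (b). It also settles case (a) when $t\le c'\tau$ for a small constant $c'$, since $Q_\tau\gtrsim\tau$ then forces $\nu(\theta)=0$.

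There remains case (a) with $\tau<t/c'\lesssim\varepsilon$. Here $L(0)=0$. Suppose that $L(\beta)\le0$ at some $\beta$ with $|\beta|=t'=M_1(\tau+s_n)$. Then $P_n[K_x\mu_x^\top\beta]\ge0$, so $\gamma^\top\beta\ge-o(t')$. By equivalence of norms on polynomials,
$$\int K(\mu^\top\beta)_+=\tfrac12\Big\{\int K|\mu^\top\beta|+\gamma^\top\beta\Big\}\gtrsim t'.$$
Take $M_1$ large, and then $\varepsilon$ small enough that $t'\le\varepsilon_0$. Lemma 2(iv) yields $L(\beta)\ge ct'^2-M\tau t'>0$, a contradiction.

Thus $L>L(0)$ on this sphere, and all minimizers satisfy $|\beta|\le t'$. Since $|\beta_\tau(x)|\lesssim\tau$, we conclude that $|\theta_\tau|\lesssim\tau+s_n\lesssim t$. ∎

## A.3 Proof of Theorem 1

*Step 1: an exact decomposition.* Let $I_u=1\{Y\le\mu_x^\top\hat\beta_u(x)\}$ for $u\in(\tau_0,\tau_1]$, and $I_u=0$ for $u\le\tau_0$. Almost surely, censored observations also have $J_u=0$ for $u\le\tau_0$. The two kinds of disagreement between the pilot and the fit are
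$$m_u^+=1(a>u)I_u,\qquad m_u^-=1(a\le u)(1-I_u).$$
They satisfy $1(a\le u)=I_u+m_u^--m_u^+$. We have
$$wI_\tau-\tau=\eta_\tau+d(I_\tau-J_\tau)+(1-d)\{w_\tau(a)I_\tau-v_\tau(U)\}.$$
By (A.1), the last bracket is
$$\begin{aligned}
w_\tau(a)I_\tau-v_\tau(U)&=m^+_\tau+J_\tau\{v_\tau(a)-v_\tau(U)\}+v_\tau(a)(I_\tau-J_\tau)\\
&=\big(\mathcal V(I-J)\big)_\tau+(m^+-\mathcal Vm^+)_\tau+J_\tau(\mathcal Vm^-)_\tau\\
&\quad+v_\tau(a)(I_\tau-J_\tau)-(1-J_\tau)\big(\mathcal V(I-m^+)\big)_\tau .
\end{aligned}\tag{A.4}$$
For the final term we used that $J_u=0$ for all $u\le\tau$ when $J_\tau=0$.

Define the vectors
$$\kappa_\tau=P_n[K_x\mu_x(1-d)m_\tau^+],\qquad \alpha_\tau=P_n[K_x\mu_x(1-d)J_\tau(\mathcal Vm^-)_\tau],\qquad \nu_\tau=\nu(\theta_\tau).$$
Each is the integral of $\mu$ against a nonnegative measure on $[-1,1]^p$. Its first coordinate, marked by a superscript $0$, is therefore nonnegative and bounds its norm up to a constant. Put
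$$\Gamma=\int(\kappa^0_\tau+\alpha^0_\tau+\nu^0_\tau)\,d\tau,\qquad \Theta=\int|R_\tau|\,d\tau .$$

Almost surely, no polynomial of degree $k$ fits more than $\dim\mu$ observations exactly. Optimality thus gives $\Psi(\theta_\tau)=O(s_n^2)$. Insert (A.4), apply Lemma 2(iii) to $d(I-J)$ and $(1-d)(I-J)$, and use $S=-\mathcal L(\Sigma\zeta)$. The result is
$$\mathcal L(\Sigma R+\nu)+(\kappa-\mathcal V\kappa)+\alpha=\mathrm{err}.\tag{A.5}$$
Here $\mathrm{err}$ collects the $O(s_n^2)$ term, the errors in Lemma 2(iii), and the last two terms of (A.4).

*Step 2: the pilot loss.* For a censored observation,
$$(a\wedge\tau_1-U)_+=\int1(U\le u<a)\,du\le\int(m_u^++|I_u-J_u|)\,du,$$
$$(\tau_1-U)_+(U-a)_+\le\int J_\tau\int_0^\tau(m_u^-+|I_u-J_u|)\,du\,d\tau .$$
Since $f$ is bounded, $I_\tau\ne J_\tau$ implies $|U-\tau|\lesssim|\theta_\tau|+s_n$ within the window. Lemma 2(ii) now gives
$$\mathcal E_x\lesssim\Gamma+\Theta+\int|\zeta_\tau|\,d\tau+s_n.\tag{A.6}$$

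*Step 3: the error term.* By Lemmas 2 and 3, $|R_\tau|\lesssim\varepsilon$ and $|\theta_\tau|+s_n\lesssim|R_\tau|+r_n$. The errors from Lemma 2(iii) thus have integral $\lesssim\varepsilon\Theta+o(s_n)$.

For the term $v_\tau(a)(I_\tau-J_\tau)$, use
$$|I_\tau-J_\tau|\le1(|U-\tau|\le M|R_\tau|)+1(|U-\tau|\le Mr_n).$$
On the first event, admissibility gives $v_\tau(a)\lesssim\varepsilon$. Its integrated contribution is $\lesssim\varepsilon\Theta+r_n^2$. For the second event, integrate first in $\tau$. Its contribution is at most a constant times
$$r_nP_n\big[K_x(1-d)1(U\le\tau_1+Mr_n)\{r_n+|a\wedge\tau_1-U\wedge\tau_1|\}\big]\lesssim r_n^{1/2}\mathcal E_x+r_n^{3/2}.$$
Indeed, $|a\wedge\tau_1-U|\le r_n^{-1/2}\ell(a,U)$ when $U\le\tau_1-r_n^{1/2}$, and the other observations have weighted mass $O(r_n^{1/2})$.

The last term of (A.4) is at most $M\,1(U>\tau)\int_0^\tau I_u\,du$ in absolute value. If $I_u=1$ and $u<\tau<U$, then both $\tau-u$ and $U-u$ are $O(|R_u|+r_n)$. The integrated contribution of this term is therefore
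$$\lesssim\int(|R_u|+r_n)^2\,du\lesssim\varepsilon\Theta+r_n^2.$$

Combining these bounds with (A.6) gives $\int|\mathrm{err}|\lesssim\varepsilon(\Theta+\Gamma)+o(s_n)$. On the other hand, (A.5) and Lemma 1 give $\Theta\lesssim\Gamma+\int|\mathrm{err}|$. For small $\varepsilon$ it follows that
$$\Theta\lesssim\Gamma+o(s_n),\qquad \int|\mathrm{err}|\lesssim\varepsilon\Gamma+o(s_n).\tag{A.7}$$

*Step 4: the sign.* Multiply the first coordinate of (A.5) by the function $\omega$ of Lemma 1 and integrate. The first row of $\Sigma$ is $\gamma^\top$, so
$$-\int e^{-\lambda\tau}\gamma^\top R_\tau\,d\tau=\int e^{-\lambda\tau}\nu^0+\int(\omega-\mathcal V^*\omega)\kappa^0+\int\omega\alpha^0-\int\omega\,\mathrm{err}^0 .$$
The first three terms sum to at least $c\Gamma$. By (A.7), after decreasing $\varepsilon$ once more,
$$-\int e^{-\lambda\tau}\gamma^\top R_\tau\,d\tau\ge\tfrac c2\,\Gamma-o(s_n).\tag{A.8}$$
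Together with the first bound in (A.7), this proves the theorem. ∎

## A.4 Proof of Theorem 2

Constants may now depend on $\tau_1$. We show that $\bar\Gamma=\int\Gamma(x)\,dx\gtrsim s_n$ for every admissible pilot.

*Step 1: comparing overlapping windows.* Choose a compact interval $\mathcal I\subset(\tau_0,\tau_1)$ and a closed cube $\mathcal D_1$ in the interior of $\mathcal D_0$, both of positive measure, such that $B_\tau(x)\ge c$ on $\mathcal I\times\mathcal D_1$. Fix $\tau'$ with $\max\mathcal I<\tau'<\tau_1$. Fix $z_0\ne0$ so small that
$$K^\wedge(z)=\min\{K(z),K(z-z_0)\}$$
is not identically zero. For $x\in\mathcal D_1$ put $\tilde x=x+\delta z_0$, which lies in $\mathcal D_0$ for large $n$.

Consider the linearized fits, which do not involve the pilot:
$$b^*_{\tau,x}=\mu_x^\top\{\beta_\tau(x)+\zeta_\tau(x)\},\qquad I^*_{\tau,x}=1(Y\le b^*_{\tau,x}),$$
$$\Delta_{\tau,x}(z)=(b^*_{\tau,x}-b^*_{\tau,\tilde x})(x+\delta z).$$
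On the overlap of the two windows, both fits are within $O(r_n)$ of $Q_\tau$. For $\tau\in\mathcal I$, their indicators can therefore differ only when $U\le\tau'$.

Both windows use the same pilot, and $|I_\tau-1(a\le\tau)|=m^+_\tau+m^-_\tau$. The triangle inequality gives
$$|I^*_{\tau,x}-I^*_{\tau,\tilde x}|\le\sum_{y\in\{x,\tilde x\}}\big\{|I^*_{\tau,y}-I_{\tau,y}|+1(U\le\tau')(m^+_{\tau,y}+m^-_{\tau,y})\big\}.$$
Multiply by $(1-d)\delta^{-p}K^\wedge((X-x)/\delta)$, apply $P_n$, and integrate over $\mathcal I$.

On the right, the first terms contribute $\lesssim\Theta(y)+r_n^2$ by Lemma 2(ii). The terms in $m^+$ contribute $\lesssim\Gamma(y)$. The terms in $m^-$ contribute $\lesssim\alpha^0_\tau(y)$ for every $\tau\in[\tau',\tau_1]$, and hence $\lesssim\Gamma(y)$.

On the left, $h_0\ge c$ between the two curves. By (A.2), replacing $P_n$ by $P$ costs $O(r_n^{3/2})$, uniformly over such pairs of curves. Using (A.7) and integrating over $\mathcal D_1$, we obtain
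$$\Xi:=\int_{\mathcal D_1}\int_{\mathcal I}\int K^\wedge(z)|\Delta_{\tau,x}(z)|\,dz\,d\tau\,dx\lesssim\bar\Gamma+o(s_n).\tag{A.9}$$

*Step 2: the windows do differ.* We can write $\Delta-E\Delta=P_nH$, where $H$ is centred, $|H|\lesssim\delta^{-p}$, and $H$ vanishes outside the two windows. Hence $E(\Delta-E\Delta)^4\lesssim s_n^4$.

The set $\{K>0\}$ is open and bounded, so $\mathcal O=\{y:K(y)>0=K(y-z_0)\}$ contains a nonempty open set. Observations with $X\in x+\delta\mathcal O$ contribute to the first window only. The martingale variance formula gives $E\{\varphi_\tau(\xi;x)^2|X\}\ge c$ for $\tau\in\mathcal I$. Therefore
$$\operatorname{Var}\Delta_{\tau,x}(z)\gtrsim s_n^2\int_{\mathcal O}K(y)^2\{\mu(z)^\top\Sigma^{-1}\mu(y)\}^2\,dy\gtrsim s_n^2 .$$
The last step holds because $\int_{\mathcal O}K^2\mu\mu^\top$ is positive definite and $|\mu(z)|\ge1$. By Hölder's inequality,
$$E|\Delta|\ge\tfrac12E|\Delta-E\Delta|\ge\frac{(\operatorname{Var}\Delta)^{3/2}}{2\{E(\Delta-E\Delta)^4\}^{1/2}}\gtrsim s_n .$$
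Thus $E\Xi\gtrsim s_n$.

Replacing one observation changes the integrand of $\Xi$ by $O(s_n^2)$ on a set of $x$ of volume $O(\delta^p)$. It therefore changes $\Xi$ by $O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}\Xi=O(1/n)=o(s_n^2)$. By (A.9), with probability tending to one, $\bar\Gamma\gtrsim s_n$ for all admissible pilots.

*Step 3: conclusion.* The variable $\iint(|\zeta|+|S|)$ has mean $O(s_n)$ and, by the same argument, variance $O(1/n)$. It is thus at most $Ms_n$ with probability tending to one. Now (A.6) and (A.7) give $\mathcal E(a)\lesssim\bar\Gamma+s_n$, so $\bar\Gamma\gtrsim s_n+\mathcal E(a)$. By (A.8),
$$-\iint e^{-\lambda\tau}\gamma^\top R\gtrsim s_n+\mathcal E(a).$$
The variable $\iint e^{-\lambda\tau}\gamma^\top\zeta$ is an average of independent, bounded, centred terms and does not involve the pilot. It is $O_p(n^{-1/2})=o_p(s_n)$. This proves all three lower bounds.

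Finally, Lemma 3 and (A.3) give $\iint|\theta|\lesssim s_n+\mathcal E(a)$. Together with $\iint|\zeta|\lesssim s_n$, this proves all three upper bounds. ∎

## A.5 Proofs of the corollaries

For Corollary 1, apply Theorem 2 with $\tau_1\wedge\varepsilon$ in place of $\tau_1$. Every pilot is then admissible, and the condition on $g$ holds by continuity. It remains to use $e^{-\lambda\tau}y\le y_+$.

For Corollary 2, a linear representation would make $\iint e^{-\lambda\tau}(\bar Q_\tau-\hat Q_\tau)$ equal to $O_p(n^{-1/2})+o_p(s_n)=o_p(s_n)$, on any fixed subinterval of levels. This contradicts Theorem 2, applied with $\tau_1$ in the first setting and with $\tau_1\wedge\varepsilon$ in the second.

For Corollary 3, we have $\sigma\le2$ and $K$ is symmetric, so $\bar Q_\tau-Q_\tau=O(\delta^\sigma)=o(s_n)$. By Fubini's theorem, the integrated error of $\hat m$ is at least the signed integral just considered, less $o(s_n)$. ∎

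## A.6 Proof of Theorem 3

Subtracting a constant from $\hat q_\tau$ cannot decrease the criterion. Its left derivative in that constant gives $P_n[\psi\{w1(Y<\hat q_\tau)-\tau\}]\le0$. By continuity of $F$, we have $1\{Y_i\le Q_\tau(X_i)\}=1(U_i\le\tau)$ unless $\tau=U_i$. For all but finitely many $\tau$, it follows that
$$\begin{aligned}P_n[\psi1(\hat q_\tau\le Y\le Q_\tau)]&\ge P_n[\psi(wJ_\tau-\tau)]\\&=P_n[\psi\eta_\tau]+P_n[\psi(1-d)J_\tau\{w_\tau(a)-v_\tau(U)\}].\end{aligned}\tag{A.10}$$

For $u\le\tau$,
$$w_\tau(a)-v_\tau(u)=(1-\tau)\Big\{\frac1{1-u}-\frac{1(a\le\tau)}{1-a}\Big\}.$$
For $u\le\tau_1$ define
$$\chi(u)=\frac1{1-u}\int_u^{\tau_1}(1-\tau)\,d\tau=\frac12\Big\{1-u-\frac{(1-\tau_1)^2}{1-u}\Big\}.$$
Then $\chi(\tau_1)=0$ and $\chi'\le-1/2$. Moreover,
$$\int_u^{\tau_1}\{w_\tau(a)-v_\tau(u)\}\,d\tau=\begin{cases}\chi(u)-\chi(a\wedge\tau_1),&a\ge u,\\[2pt] \chi(u)\dfrac{u-a}{1-a},&a<u.\end{cases}$$
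In both cases this is at least $\ell(a,u)/2$. Integrating (A.10) proves the stated inequality with
$$Z_n=\int_0^{\tau_1}\Big\{|P_n[\psi\eta_\tau]|+\sup_{q\in\mathcal Q}\big|(P_n-P)[\psi1(q\le Y\le Q_\tau)]\big|\Big\}\,d\tau .$$

For each $\tau$, the first term has expectation at most $(P\psi^2/n)^{1/2}$, because $|\eta_\tau|\le1$ and $E(\eta_\tau|X)=0$. The second is the supremum of an empirical process indexed by a fixed function, bounded by $\psi$, times indicators from a class of VC dimension $V$. Its expectation is at most a universal constant times $(VP\psi^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Integration over $\tau$ completes the proof. ∎
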